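# Network-constrained gene selection under arbitrary collinearity: an oracle inequality in degrees of freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Genes in a regulatory network often share expression quantitative trait loci, so their genetically predicted expression levels can be nearly or exactly collinear. The main guarantees for network-constrained regression impose conditions on this collinearity, whereas design-free subset selection pays a logarithmic price for every selected gene. We show that both can be avoided when the target is the genetic value of the trait. We assume sub-Gaussian errors with a known variance bound, and a first-stage fit and a network that are independent of these errors. For every design and every weighted, signed network on $p$ genes, the noise absorbed by a network-constrained fit is, with high probability, at most of order $\log p$ per degree of freedom. This holds simultaneously over all $2^p$ gene sets and all tuning values. An information criterion that counts degrees of freedom instead of genes therefore satisfies an oracle inequality with no condition on the design or the signal strength, although its exact minimization is combinatorial. The factor $\log p$ is optimal, and the result fails for penalties that link three genes at a time. We also show that the stronger goal of matching the known-support minimax risk can cost $\exp(c\sqrt{\log p})$. The main tool is a polynomial-size collection of random walk segments that approximates the inverses of all principal submatrices of a positive definite network penalty.

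**Keywords:** degrees of freedom; gene network; graph-constrained penalization; instrumental variable regression; oracle inequality; random walk

## 1 | INTRODUCTION

Studies that record genotypes, gene expression and a complex trait make it possible to ask which genes transmit genetic variation to the trait (Schadt et al., 2005). Expression and trait usually have unmeasured common causes, so a direct regression of one on the other is biased. Lin et al. (2015) addressed this with a high-dimensional instrumental variable (IV) method, which regresses the trait on the part of expression predicted by genotypes. This step can create severe collinearity. Genes in one pathway may be controlled by the same few expression quantitative trait loci (eQTL), and their predicted expression levels then lie close to a space of small dimension.

A gene network provides information that such a design lacks. Building on the elastic net of Zou and Hastie (2005), Li and Li (2008; 2010) added to the LASSO a quadratic penalty on differences between the coefficients of linked genes. Gao et al. (2019) brought this penalty into IV regression and proved sign consistency under a graphical irrepresentable condition. Their simulations show its largest gain in true positives when the genes of a module share the most eQTL. This raises the question of what a network can guarantee when nothing is assumed about the collinearity.

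Earlier theory does not answer this question. Hebiri and van de Geer (2011) obtained prediction bounds of order $s\log p/n$ for $s$ active variables, under a restricted eigenvalue condition on the penalized Gram matrix. Huang et al. (2011) showed that a concave penalty reproduces the Laplacian shrinkage estimator fitted on the true support, under eigenvalue and minimum signal conditions. Li et al. (2018) and Tran et al. (2022) added total variation penalties and obtained graph-dependent bounds, which involve the smallest eigenvalue of the penalized covariance matrix.

Results valid for every design have a different limitation. Subset selection charges about $\log p$ for each variable (Foster and George, 1994; Birgé and Massart, 2001). Aggregation of linear smoothers charges the logarithm of the number of candidates (Dalalyan and Salmon, 2012; Bellec, 2018), which is about $s\log(p/s)$ for gene sets of size $s$. Ordered families of smoothers avoid this charge (Kneip, 1994), but gene sets are not totally ordered. A network can reduce a large module to a few degrees of freedom, and these bounds lose that gain once the module has to be searched for.

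In this paper we prove that the search costs only $O(\log p)$ per degree of freedom, for every design and every network fixed independently of sub-Gaussian errors. The constant does not depend on the edge weights, signs or degrees. A union bound over gene sets cannot give this result, because exponentially many sets may have few degrees of freedom. We show instead that each fit is dominated by a mixture of least squares fits on small collections of random walk segments, all taken from one dictionary of polynomial size. The resulting estimator comes within $O(\log p)$ of the Bayes risk of an oracle that knows the causal genes, up to one additional degree of freedom. To our knowledge, the dictionary theorem and the simultaneous bound are new.

Section 2 gives the model, the criterion and the main theorems. Section 3 contains lower bounds, Section 4 gives applications, and Section 5 discusses limitations. Proofs are in the Appendix.

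## 2 | STATISTICAL METHODS AND ESTIMATION

### 2.1 | Motivation and the model

For $n$ subjects, let $Y$ be the vector of phenotypes, $X$ the $n\times p$ expression matrix with $p\ge2$, and $G$ the $n\times q$ genotype matrix. The model of Lin et al. (2015) and Gao et al. (2019) is

$$Y=X\beta+\eta,\qquad X=G\Gamma+\epsilon. \tag{1}$$

The rows of $(\epsilon,\eta)$ are i.i.d. centered Gaussian vectors, independent of $G$. Confounding appears as correlation between $\epsilon$ and $\eta$. Substitution gives

$$Y=m+\xi,\qquad m=G\Gamma\beta,\qquad \xi=\epsilon\beta+\eta. \tag{2}$$

The vector $m$ is the genetic value of the trait. It is identified even when shared eQTL leave $\beta$ unidentified, so we take it as the main target.

### 2.2 | Estimation of genetic effects

Let $\hat\Gamma$ be any estimate of $\Gamma$ computed from an independent reference sample, and put $\hat X=G\hat\Gamma$. Gene-by-gene LASSO is one choice. The matrix $\hat X$ may have any rank.

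The network may come from a pathway database, from the reference sample or from $\hat X$ itself. We condition on $G$ and on the reference sample throughout, so $\hat X$, $m$ and the network are fixed.

### 2.3 | Network-constrained regularization

We call a symmetric matrix $L$ a *network penalty* if

$$b^TLb=\sum_e(a_e^Tb)^2 \tag{3}$$

for finitely many vectors $a_e$, each with at most two nonzero entries. This includes the signed penalty $\sum_{j\sim k}|r_{jk}|\{b_j-\operatorname{sign}(r_{jk})b_k\}^2$ of Gao et al. (2019), the normalized Laplacian of Li and Li (2008), the ridge penalty, and sums of these.

For a gene set $S$ and $t>0$, minimizing $\|Y-\hat Xb\|^2+t\,b^TLb$ over vectors $b$ supported on $S$ gives the fitted values $H_{S,t}Y$, where

$$H_{S,t}=\hat X_S(\hat X_S^T\hat X_S+tL_{SS})^\dagger\hat X_S^T.$$

Here $\dagger$ denotes the pseudoinverse, and $H_{\emptyset,t}=0$. The degrees of freedom of this fit are

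$$\mathrm{df}(S,t)=\operatorname{tr}H_{S,t}\le |S|.$$

We select the genes, the tuning value and the coefficients together, using

$$\mathrm{IC}(b,S,t)=\|Y-\hat Xb\|^2+t\,b^TLb+\lambda\,\mathrm{df}(S,t),\qquad \operatorname{supp}(b)\subseteq S. \tag{4}$$

Let $\mathcal C$ be a nonempty collection of pairs $(S,t)$. We write $(\hat\beta,\hat S,\hat t)$ for any triple that minimizes (4) over $(S,t)\in\mathcal C$, up to an additive error of at most $\lambda$. In the *full search*, $\mathcal C$ contains all pairs. The collection may instead be produced by any algorithm that uses $Y$, such as a network-constrained LASSO path or a greedy subnetwork search.

### 2.4 | Theoretical results

We write $A\preceq B$ when $B-A$ is positive semidefinite. Matrices indexed by $S$ are padded with zeros when needed. The letters $c$ and $C$ denote positive absolute constants. We use two conditions.

**(C1)** $L$ is a network penalty, and $\hat X$, $L$ and $m$ are nonrandom.

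**(C2)** $E\exp(v^T\xi)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$.

**Remark 1.** In model (1), the conditioning in Section 2.2 gives (C1), and (C2) holds for any $\sigma^2\ge\operatorname{var}(\xi_1)$. Neither condition restricts the design or requires $m$ to lie in its column space.

The first theorem concerns the network alone.

**Theorem 1.** Let $L$ be a positive definite network penalty and let $0<\delta<1$. There is a set $\mathcal D\subset\mathbb R^p$ of at most $Cp^{11}\delta^{-2}$ vectors with the following property. For every nonempty $S$ there are weights $\omega_\phi\ge0$, equal to zero unless $\operatorname{supp}(\phi)\subseteq S$, such that

$$(1-\delta)L_{SS}^{-1}\preceq\sum_{\phi\in\mathcal D}\omega_\phi\,\phi\phi^T\preceq(1+\delta)L_{SS}^{-1}. \tag{5}$$

Each vector in $\mathcal D$ records the signed time that a segment of a random walk spends at each gene. The same segments serve all gene sets, which leads to a simultaneous bound on the fitted noise.

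**Theorem 2.** There is an absolute constant $C_0\ge1$ such that, under (C1) and (C2), for every $z>0$, with probability at least $1-e^{-z}$,

$$\xi^TH_{S,t}\,\xi\le C_0\sigma^2\big[\mathrm{df}(S,t)\log p+z\min\{\mathrm{df}(S,t),1\}\big]\quad\text{for all $S$ and all $t>0$.} \tag{6}$$

For $\xi\sim N(0,\sigma^2I)$, the left side has mean $\sigma^2\mathrm{df}(S,t)$. Thus, with probability at least $1-1/p$, none of these quadratic forms exceeds its own mean by more than a factor $2C_0\log p$.

For $b$ supported on $S$, define

$$R(b,S,t)=\|\hat Xb-m\|^2+t\,b^TLb+\lambda\,\mathrm{df}(S,t).$$

**Theorem 3.** Assume (C1) and (C2), and set $\lambda=4C_0\sigma^2\log(p+1)$. For every $z>0$, with probability at least $1-e^{-z}$, every collection $\mathcal C$, whether or not it depends on the data, satisfies

$$R(\hat\beta,\hat S,\hat t)\le3\inf_{(S,t)\in\mathcal C,\ \operatorname{supp}(b)\subseteq S}R(b,S,t)+4\lambda+8C_0\sigma^2z. \tag{7}$$

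For the full search,

$$E\|\hat X\hat\beta-m\|^2\le C\log p\cdot\mathcal O(m), \tag{8}$$

where

$$\mathcal O(m)=\sigma^2+\inf_{S,\ t>0,\ \operatorname{supp}(b)\subseteq S}\big\{\|\hat Xb-m\|^2+t\,b^TLb+\sigma^2\mathrm{df}(S,t)\big\}.$$

**Remark 2.** In model (1), take $b=\beta$, $S=\operatorname{supp}(\beta)$ and $z=\log p$. With probability at least $1-1/p$, the full search satisfies

$$\|\hat X\hat\beta-G\Gamma\beta\|^2\le3\|(\hat X-G\Gamma)\beta\|^2+3\inf_{t>0}\{t\,\beta^TL\beta+\lambda\,\mathrm{df}(S,t)\}+6\lambda.$$

The first term is the first-stage error. The number of causal genes does not appear separately from their degrees of freedom.

**Remark 3.** Suppose that each column of $\hat X$ has squared norm at most $n$. Let the edges have weight one and positive sign. Let $S$ be a clique of $s\ge2$ genes joined to the other genes by $h\ge1$ edges, and let $\beta=a1_S$ with $na^2=\lambda$.

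The second smallest eigenvalue of $L_{SS}$ is at least $s$, so Weyl's inequality gives $\mathrm{df}(S,t)\le1+n/t$. Since $\beta^TL\beta=ha^2$, the infimum in Remark 2 is at most $(1+2\sqrt h)\lambda$, whatever the size of the module. A bound that charges for each causal gene gives $s\lambda$.

## 3 | LOWER BOUNDS

In this section $\xi\sim N(0,\sigma^2I)$ and the first stage is known, so $m=\hat X\beta$. We first show that the benchmark, the logarithm and the pairwise form of the penalty are all appropriate.

**Theorem 4.**

(a) Fix any design, any network penalty, any $t>0$ and any $S$ for which $L_{SS}$ is invertible. Draw $\beta_S\sim N\{0,\sigma^2(tL_{SS})^{-1}\}$ and set $\beta_{S^c}=0$. Every estimator $\hat m$, even one given $S$ and $t$, has average squared error at least $\sigma^2\mathrm{df}(S,t)$. The full search, given neither, has average squared error at most $C\sigma^2\{\mathrm{df}(S,t)+1\}\log p$.

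(b) For $\hat X=I_p$ and $L=0$, no estimator satisfies (8) for all $m$ with $o(\log p)$ in place of $\log p$.

(c) Suppose that the vectors $a_e$ in (3) may have three nonzero entries. For every odd $p\ge3$ there is such a penalty for which, with $\hat X=I_p$, every estimator satisfies $\sup_m E\|\hat m-m\|^2/\mathcal O(m)\ge cp$.

Part (a) compares with the Bayes risk under known support. One might also hope to match the minimax risk under known support, over the classes

$$\Theta(S)=\{\beta:\operatorname{supp}(\beta)\subseteq S,\ \beta^TL\beta\le\sigma^2\}.$$

For unrestricted designs, no power of $\log p$ is enough for this.

**Theorem 5.** For infinitely many $p$ there are a design, a star network with unit weights and a family $\mathcal S$ of gene sets such that

$$\max_{S\in\mathcal S}\ \inf_{\hat m}\ \sup_{\beta\in\Theta(S)}E\|\hat m-\hat X\beta\|^2\le2\sigma^2,$$

whereas

$$\inf_{\hat m}\ \max_{S\in\mathcal S}\ \sup_{\beta\in\Theta(S)}E\|\hat m-\hat X\beta\|^2\ge\frac{\sigma^2}{8}\,2^{\frac12\sqrt{\log_2p}}.$$

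## 4 | APPLICATIONS

Conditions (C1) and (C2) are assumed throughout this section.

### 4.1 | Testing all gene sets

Call $S$ *null* if $\hat X_S^Tm=0$, meaning that the predicted expression of each of its genes is orthogonal to the genetic value.

**Corollary 1.** Let $0<\alpha<1$. Declare $S$ associated with the trait if

$$Y^TH_{S,t}Y>C_0\sigma^2\log(p/\alpha)\,\mathrm{df}(S,t)\quad\text{for some }t>0.$$

The probability that any null set is declared associated is at most $\alpha$.

### 4.2 | Estimating coefficients and signs

Conclusions about individual genes need an identifying condition, to which the network may contribute. The condition below permits a singular design and does not involve irrepresentability.

**Corollary 2.** Fix $t>0$ and let $\mathcal C$ contain all gene sets with this $t$. Take $\lambda$ as in Theorem 3, and suppose that $\hat X^T\hat X+tL\succeq n\rho I$ for some $\rho>0$. Put

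$$B=8R\{\beta,\operatorname{supp}(\beta),t\}+8\lambda+16C_0\sigma^2z.$$

With probability at least $1-e^{-z}$, $\|\hat\beta-\beta\|^2\le B/(n\rho)$. If every nonzero $|\beta_j|$ is at least $b_0$, then on the same event, thresholding $\hat\beta$ at $b_0/2$ gives at most $4B/(n\rho b_0^2)$ incorrect signs.

### 4.3 | A convex method

Theorem 1 also yields a LASSO with a weaker guarantee, again valid for every design.

**Corollary 3.** Let $L$ be positive definite, let $\mathcal D$ satisfy (5) with $\delta=1/2$, and put $\mu=\sigma\{2\log(2|\mathcal D|)+2z\}^{1/2}$. Let $\hat\theta$ minimize

$$\Big\|Y-\sum_\phi\theta_\phi\hat X\phi\Big\|^2+2\mu\sum_\phi|\theta_\phi|\,\|\hat X\phi\|,$$

and set $\check\beta=\sum_\phi\hat\theta_\phi\phi$. With probability at least $1-e^{-z}$, for all nonempty $S$ and all $b$ supported on $S$,

$$\|\hat X\check\beta-m\|^2\le\|\hat Xb-m\|^2+7\mu\big\{b^TLb\cdot\operatorname{tr}(\hat X_SL_{SS}^{-1}\hat X_S^T)\big\}^{1/2}.$$

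Suppose also that $L_{jj}-\sum_{k\ne j}|L_{jk}|\ge p^{-a}L_{jj}$ for all $j$ and a fixed $a$. Then a simulation of expected polynomial length produces a suitable $\mathcal D$ with probability at least $1-2^{-p}$.

## 5 | DISCUSSION

For a fixed network penalty, the statistical cost of searching over gene sets is controlled by the degrees of freedom of the fits. This holds at every level of collinearity, including the shared-eQTL setting that motivated Gao et al. (2019). Theorem 4(c) shows that the pairwise structure of a network is essential.

The results have several limitations. The full search is combinatorial. Even without a network, Zhang et al. (2014) showed under a complexity assumption that polynomial-time methods with sparse output cannot attain the subset selection rate for all designs. A partial search is guaranteed only to compete with the sets it visits. We have not optimized $C_0$ or the exponent in Theorem 1, and we report no numerical study, so the penalty would need calibration in practice. The theory also requires an upper bound on the noise level, and it does not cover a first stage or network fitted to the expression data of the study sample.

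The exact worst-case price of matching the known-support minimax risk remains open. Theorem 5 shows that it is at least $\exp(c\sqrt{\log p})$, and we do not know whether it can be a power of $p$.

## APPENDIX

### A | Proof of Theorem 1

The proof uses Kac's moment formula (Fitzsimmons and Pitman, 1999). The link between excursions and Green functions is classical and underlies the Ray–Knight theorems (Eisenbaum et al., 2000). Durfee et al. (2019) reuse sampled walks as a boundary set changes, to approximate Schur complements. Choromanski (2023) uses walks to approximate a fixed graph kernel.

**Step 1: reduction to a signed graph.** Choose $\gamma>0$ so small that $L'=L+\gamma I$ satisfies

$$(1-\delta/2)L_{SS}^{-1}\preceq(L'_{SS})^{-1}\preceq L_{SS}^{-1}\quad\text{for all }S.$$

It suffices to prove (5) for $L'$ with accuracy $\delta/2$.

For a matrix $A$, let $\bar A$ have the same diagonal and off-diagonal entries $-|A_{xy}|$. By (3), $v^T\bar Lv$ is at least a sum of squares of the form $(|a_{ex}v_x|-|a_{ey}v_y|)^2$. Hence $\bar L'$ is positive definite. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative and $\pi=(\bar L')^{-1}1$ has positive entries.

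With $\Pi=\operatorname{diag}(\pi)$, the matrix $\Pi L'\Pi$ is strictly diagonally dominant. If $\mathcal D$ works for $\Pi L'\Pi$, then $\Pi\mathcal D$ works for $L'$. We may therefore add a vertex $0$ and assume that

$$b^TLb=\sum_{0\le x<y\le p}w_{xy}(b_x-s_{xy}b_y)^2,\qquad b_0=0,$$

where $w_{xy}=w_{yx}\ge0$, $s_{xy}=s_{yx}\in\{-1,1\}$, and $w_{0y}>0$ for all $y\ge1$.

Let $W_u$ be the continuous-time walk on $\{0,\dots,p\}$ with jump rates $w_{xy}$. It carries a sign $\varsigma_u$, which starts at $1$ and is multiplied by $s_{xy}$ at each jump from $x$ to $y$. Its signed occupation vector is

$$\ell_u(y)=\int_0^u\varsigma_v1\{W_v=y\}\,dv.$$

Fix a nonempty $S\subseteq\{1,\dots,p\}$, put $M=L_{SS}$, and let $\tau$ be the exit time from $S$. The vector $\ell=\ell_\tau$ is supported on $S$. For two independent walks started at the same $x\in S$, define

$$\psi=\frac{\ell+\ell'}{\sqrt{2(\tau+\tau')}}.$$

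**Step 2: an exact identity.** We claim that

$$\sum_{x\in S}E_x\psi\psi^T=M^{-1}. \tag{9}$$

Let $\kappa_x=\sum_{y\notin S}w_{xy}$. Consider a path $\omega$ in $S$ of duration $T$, with successive vertices $x_0,\dots,x_k$. Give it the weight

$$\prod_{i<k}w_{x_ix_{i+1}}\exp\Big(-\int_0^TM_{\omega_u\omega_u}\,du\Big)$$

with respect to Lebesgue measure on its jump times. Let $\nu_T$ be the resulting measure on all such paths. The weight is unchanged by time reversal and is multiplicative under concatenation. The law of a walk from $x$ before its exit is $1\{\omega_0=x\}\,\nu_T(d\omega)\,\kappa_{\omega_T}\,dT$.

Reverse the first walk, append the second, and sum over $x$. The joined path, together with the time $u$ of the junction, has measure

$$\kappa_{\omega_0}\,\nu_T(d\omega)\,\kappa_{\omega_T}\,1\{0<u<T\}\,du\,dT.$$

Its duration is $T=\tau+\tau'$, and its signed occupation vector is $\pm(\ell+\ell')$. Integration over $u$ cancels the factor $1/T$ in $\psi\psi^T$. Therefore

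$$\sum_{x\in S}E_x\psi\psi^T=\frac12\sum_{x\in S}\kappa_xE_x\ell\ell^T.$$

For $x,y\in S$ we have

$$P_x(W_u=y,\ \tau>u)=(e^{-u\bar M})_{xy},\qquad E_x(\varsigma_u;\ W_u=y,\ \tau>u)=(e^{-uM})_{xy}.$$

The product $\varsigma_u\varsigma_v$ depends only on the jumps between times $u$ and $v$. Splitting the double integral according to which time comes first, the Markov property gives

$$E_x\ell(y)\ell(z)=(\bar M^{-1})_{xy}(M^{-1})_{yz}+(\bar M^{-1})_{xz}(M^{-1})_{zy}.$$

Since $\bar M1=\kappa$, we have $\sum_x\kappa_x(\bar M^{-1})_{xy}=1$. This proves (9).

**Step 3: a moment bound that does not depend on the weights.** We claim that

$$E_x(\psi^TM\psi)^2\le Cp^6. \tag{10}$$

Fix an edge $\{y,z\}$ of weight $w>0$, and put $D_u=\ell_u(y)-s_{yz}\ell_u(z)$. The pair $(W_u,\varsigma_u)$ is a Markov chain on $2(p+1)\le3p$ states with a symmetric generator $\mathcal A$. We can write $D_u=\int_0^uV(W_v,\varsigma_v)\,dv$, where $V(y,\varsigma)=\varsigma$, $V(z,\varsigma)=-s_{yz}\varsigma$, and $V=0$ elsewhere.

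The edge has two disjoint copies in this chain, and $V$ takes the values $1$ and $-1$ at the ends of each copy. For real $\theta$, $f_1$ and $f_2$,

$$\theta(f_1^2-f_2^2)-w(f_1-f_2)^2\le\frac{\theta^2(f_1+f_2)^2}{4w}\le\frac{\theta^2(f_1^2+f_2^2)}{2w}.$$

All other edges contribute nonpositive terms to the quadratic form of $\mathcal A$. Hence the largest eigenvalue of $\mathcal A+\theta\operatorname{diag}(V)$ is at most $\theta^2/(2w)$. From any initial state,

$$(3p)^{-1/2}e^{-u\theta^2/(2w)}\le Ee^{\theta D_u}\le(3p)^{1/2}e^{u\theta^2/(2w)}.$$

The upper bound follows from the Feynman–Kac formula. The lower bound follows from the upper bound and $Ee^{\theta D_u}\,Ee^{-\theta D_u}\ge1$.

Apply the upper bound at time $T$. On $\{\tau\le T\}$, use the strong Markov property at $\tau$ and apply the lower bound to the remaining increment. This gives

$$E_x(e^{\theta D_\tau};\ \tau\le T)\le3p\,e^{T\theta^2/w}.$$

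Taking $\theta=\pm(w/T)^{1/2}$ yields $E_x\{(wD_\tau^2/T)^4;\ \tau\le T\}\le Cp$. The Cauchy–Schwarz inequality on each dyadic range of $\tau$ now gives

$$E_x(wD_\tau^2/\tau)^2\le C\sqrt p\sum_{j\in\mathbb Z}P_x(2^{j-1}<\tau\le2^j)^{1/2}. \tag{11}$$

Diagonalizing $\bar M$ gives $P_x(\tau>T)=\sum_{i\le|S|}c_ie^{-\gamma_iT}$, with $\gamma_i>0$ and $\sum_i|c_i|\le\sqrt p$. Since $e^{-v}-e^{-2v}\le\min(v,1/v)$ for $v>0$,

$$\sum_{j\in\mathbb Z}\big(e^{-\gamma_i2^{j-1}}-e^{-\gamma_i2^j}\big)^{1/2}\le C$$

uniformly in $\gamma_i$. The sum in (11) is therefore at most $C\sum_i|c_i|^{1/2}\le Cp^{3/4}$. In particular, $E_x(wD_\tau^2/\tau)^2\le Cp^2$.

Finally,

$$\psi^TM\psi\le\ell^TM\ell/\tau+\ell'^TM\ell'/\tau',$$

and $\ell^TM\ell$ is the sum of $wD_\tau^2$ over at most $p^2$ edges. Minkowski's inequality proves (10).

**Step 4: one sample for all sets.** A *batch* consists of $N$ independent pairs of infinite walks from each $x\in\{1,\dots,p\}$. Given $S$, stop the walks started in $S$ at their exit times, and form

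$$A_S=\frac1N\sum_{x\in S}\sum_{i=1}^N\psi_{x,i}\psi_{x,i}^T.$$

By (9), (10) and independence,

$$E\|M^{1/2}A_SM^{1/2}-I\|_F^2\le\frac1N\sum_{x\in S}E_x(\psi^TM\psi)^2\le\frac{Cp^7}{N}.$$

Take $N$ to be a sufficiently large multiple of $p^7\delta^{-2}$. By Markov's inequality, with probability at least $1/2$,

$$(1-\delta/2)M^{-1}\preceq A_S\preceq(1+\delta/2)M^{-1}.$$

Draw $2p$ independent batches. The probability that some $S$ fails in every batch is at most $2^p2^{-2p}=2^{-p}$.

Whatever $S$ is, its exit time is the first hitting time of one of the $p+1$ vertices. As $S$ varies, a fixed pair of walks therefore produces at most $(p+1)^2$ different vectors $\psi$. Let $\mathcal D$ collect these vectors over all pairs. Its size is at most

$$2p^2N(p+1)^2\le Cp^{11}\delta^{-2},$$

and each $S$ takes its weights from a successful batch. ∎

### B | Proof of Theorem 2

We use the known fact that a ridge fit is an average of least squares fits on subsets (Leamer and Chamberlain, 1976; Dereziński et al., 2020). A proof is included for completeness.

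**Lemma 1.** For a matrix $Z$ and a set $J$ of its columns, let $P_J$ be the orthogonal projection onto their span. Put $\varpi(J)=\det(Z_J^TZ_J)/\det(I+Z^TZ)$, with the empty determinant equal to one. Then $\varpi$ is a probability distribution on linearly independent sets of columns, and

$$I-(I+ZZ^T)^{-1}=\sum_J\varpi(J)P_J.$$

*Proof.* The expansion $\det(I+A)=\sum_J\det(A_{JJ})$ shows that $\varpi$ sums to one. For a unit vector $y$, apply this expansion to $A=Z^T(I-yy^T)Z$, and use the matrix determinant lemma on both sides:

$$\det(I+Z^TZ)\{1-y^TZ(I+Z^TZ)^{-1}Z^Ty\}=\sum_J\det(Z_J^TZ_J)(1-y^TP_Jy).$$

Dependent sets contribute zero. Since $Z(I+Z^TZ)^{-1}Z^T=I-(I+ZZ^T)^{-1}$, the result follows. ∎

Suppose first that $L$ is positive definite. Take $\mathcal D$ from Theorem 1 with $\delta=1/2$, and let $N=|\mathcal D|$. For $J\subseteq\mathcal D$, let $P_J$ project onto the span of $\{\hat X\phi:\phi\in J\}$. With $g\sim N(0,I_n)$ independent of $\xi$, condition (C2) gives

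$$E\exp\frac{\xi^TP_J\xi}{4\sigma^2}=E\exp\frac{g^TP_J\xi}{\sqrt2\,\sigma}\le E\exp\frac{\|P_Jg\|^2}{4}\le2^{|J|/2}.$$

There are at most $N^k$ sets of size $k$, and $\sum_{k\ge1}(\sqrt2/3)^k<1$. Hence, with probability at least $1-e^{-z}$,

$$\xi^TP_J\xi\le4\sigma^2\{|J|\log(3N)+z\}\quad\text{for all nonempty }J\subseteq\mathcal D. \tag{12}$$

Work on this event, and fix any nonempty $S$ and any $t>0$. Put $K=t^{-1}\hat X_SL_{SS}^{-1}\hat X_S^T$, so that $H_{S,t}=I-(I+K)^{-1}$. Let $Z$ have columns $(2\omega_\phi/t)^{1/2}\hat X\phi$. By (5), $K\preceq ZZ^T\preceq3K$. Inversion reverses the positive definite order, so $H'=I-(I+ZZ^T)^{-1}$ satisfies

$$H_{S,t}\preceq H'\preceq I-(I+3K)^{-1}\preceq3H_{S,t}.$$

Taking traces in Lemma 1 gives

$$\sum_J\varpi(J)|J|=\operatorname{tr}H'\le3\,\mathrm{df}(S,t).$$

In particular, $\varpi(J\ne\emptyset)\le\min\{3\,\mathrm{df}(S,t),1\}$. Averaging (12) over $\varpi$ now gives

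$$\xi^TH_{S,t}\xi\le\xi^TH'\xi\le12\sigma^2\big[\mathrm{df}(S,t)\log(3N)+z\min\{\mathrm{df}(S,t),1\}\big].$$

Since $\log(3N)\le C\log p$, this is (6).

For singular $L$, apply the result to $L+I/j$ for $j=1,2,\dots$. The event that (6) holds for infinitely many $j$ has probability at least $1-e^{-z}$. For each $(S,t)$, the corresponding matrices converge to $H_{S,t}$, because the range of $\hat X_S^T$ lies in that of $\hat X_S^T\hat X_S+tL_{SS}$. Passing to the limit completes the proof. ∎

### C | Proof of Theorem 3

Add $m$ to the design as an extra column, attached to an isolated and unpenalized vertex. Let $\tilde H$ be the smoother for $S$ together with this vertex, and write $U=I-H_{S,t}$. Since

$$y^TUy=\min_{\operatorname{supp}(b)\subseteq S}\{\|y-\hat Xb\|^2+t\,b^TLb\},$$

minimizing over the extra coefficient gives

$$\tilde H=H_{S,t}+\frac{Umm^TU}{m^TUm},$$

where the last term is zero if $Um=0$. Because $0\preceq U\preceq I$, we have $\operatorname{tr}\tilde H\le\mathrm{df}(S,t)+1$.

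Apply Theorem 2 to the enlarged design. With probability at least $1-e^{-z}$, for all $S$ and $t$,

$$\xi^T\tilde H\xi\le\frac\lambda4\{\mathrm{df}(S,t)+1\}+C_0\sigma^2z.$$

For $b$ supported on $S$, apply the Cauchy–Schwarz inequality to the coefficient vector $(b,-1)$, in the seminorm defined by the enlarged penalized Gram matrix. This gives

$$\{\xi^T(\hat Xb-m)\}^2\le(\xi^T\tilde H\xi)\,\{\|\hat Xb-m\|^2+t\,b^TLb\}.$$

Also $\mathrm{IC}(b,S,t)-\|\xi\|^2=R(b,S,t)-2\xi^T(\hat Xb-m)$. Using $2\sqrt{uv}\le2u+v/2$, we obtain, simultaneously for all triples,

$$\big|\mathrm{IC}(b,S,t)-\|\xi\|^2-R(b,S,t)\big|\le\tfrac12R(b,S,t)+\tfrac12\lambda+2C_0\sigma^2z.$$

Apply this to both sides of $\mathrm{IC}(\hat\beta,\hat S,\hat t)\le\mathrm{IC}(b,S,t)+\lambda$ to get (7).

For the full search, the infimum in (7) is nonrandom. Integrating the tail bound gives

$$E\|\hat X\hat\beta-m\|^2\le3\inf R+6\lambda\le(6\lambda/\sigma^2)\,\mathcal O(m),$$

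which proves (8). ∎

### D | Proof of Theorem 4

(a) With $K=t^{-1}\hat X_SL_{SS}^{-1}\hat X_S^T$, we have $m\sim N(0,\sigma^2K)$. The posterior covariance of $m$ is $\sigma^2K(I+K)^{-1}=\sigma^2H_{S,t}$, and its trace is the Bayes risk. This proves the lower bound.

The minimum of $\|\hat Xb-m\|^2+t\,b^TLb$ over $b$ supported on $S$ is $m^T(I+K)^{-1}m$, which has mean $\sigma^2\mathrm{df}(S,t)$. Thus $E\,\mathcal O(m)\le\sigma^2\{1+2\,\mathrm{df}(S,t)\}$, and (8) gives the upper bound.

(b) Here $\mathcal O(m)=\sigma^2+\sum_j\min(m_j^2,\sigma^2)$. Donoho and Johnstone (1994) proved that the minimax ratio of squared error risk to this quantity is $\{2+o(1)\}\log p$.

(c) Let $p=2k+1$, and take the penalty $\sum_{i\le k}(b_{2i-1}+b_{2i}-b_p)^2$. Let $S$ contain gene $p$ and one gene from each pair $\{2i-1,2i\}$, and put $m=\sigma1_S$. This vector has zero penalty. The kernel of $L_{SS}$ has dimension one, so $\mathrm{df}(S,t)\to1$ as $t\to\infty$. Hence $\mathcal O(m)\le2\sigma^2$.

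Under the uniform prior on these sets, the $k$ pairs are independent two-point Gaussian problems with means $(\sigma,0)$ and $(0,\sigma)$. Each has Bayes risk $c\sigma^2$, so the total Bayes risk is $ck\sigma^2$. ∎

### E | Proof of Theorem 5

The construction uses restrictions of polynomials to lines, the device behind local decoding of Reed–Muller codes (see Yekhanin, 2012).

Let $k\ge4$, and let $F$ be the field with $Q=2^k$ elements. Index the observations by $F^k\times F$. Index the leaves of the star by triples $(a,v,g)$, where $a,v\in F^k$ and $g$ is a univariate polynomial over $F$ of degree at most $k$. Give the hub a zero column, and give leaf $(a,v,g)$ the column

$$Q^{-(k+1)/2}\sum_{r\in F}e_{(a+rv,\ g(r))},$$

where $e_{(x,y)}$ is a standard basis vector. Then $p=Q^{3k+1}+1\le2^{4k^2}$, so $Q\ge2^{\frac12\sqrt{\log_2p}}$.

For each of the $Q^Q$ multilinear polynomials $f$ on $F^k$, let $S_f$ consist of the leaves with $g(r)=f(a+rv)$, and let $\mathcal S$ be the family of these sets. Each omits the hub, so $L_{S_fS_f}=I$. Let $\Pi_f$ project onto the coordinates $\{(x,f(x)):x\in F^k\}$, and define the unit vector

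$$u_f=Q^{-k/2}\sum_xe_{(x,f(x))}.$$

For $r\ne r'$, the map $(a,v)\mapsto(a+rv,a+r'v)$ is a bijection of $F^k\times F^k$. Separating the terms $r=r'$ from the others gives

$$\hat X_{S_f}\hat X_{S_f}^T=\Pi_f+(Q-1)u_fu_f^T. \tag{13}$$

Suppose that $S_f$ is known, and use $\hat m=u_fu_f^TY$. Its total variance is $\sigma^2$. By (13), its squared bias is at most $\|\beta\|^2\le\sigma^2$ on $\Theta(S_f)$. This proves the first claim.

By (13) again, $m_f=\sigma\sqrt Q\,u_f$ equals $\hat X\beta$ for some $\beta\in\Theta(S_f)$. By the Schwartz–Zippel lemma, distinct multilinear polynomials agree on at most a fraction $k/Q\le1/4$ of $F^k$. Hence, for $f\ne f'$,

$$\sigma^2Q\le\|m_f-m_{f'}\|^2\le2\sigma^2Q.$$

The pairwise Kullback–Leibler divergences are therefore at most $Q$. By Fano's inequality, every rule for identifying a uniformly drawn $f$ errs with probability at least

$$1-\frac{Q+\log2}{Q\log Q}\ge\frac12.$$

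Apply this to the rule that chooses the $m_f$ nearest to $\hat m$. An error implies $\|\hat m-m_f\|^2\ge\sigma^2Q/4$, so the maximum risk is at least $\sigma^2Q/8$. ∎

### F | Proofs of the corollaries

*Corollary 1.* For a null set, $H_{S,t}m=0$, so $Y^TH_{S,t}Y=\xi^TH_{S,t}\xi$. Apply (6) with $z=\log(1/\alpha)$. ∎

*Corollary 2.* With $v=\hat\beta-\beta$, inequality (7) gives

$$n\rho\|v\|^2\le\|\hat Xv\|^2+t\,v^TLv\le2R(\hat\beta,\hat S,t)+2R\{\beta,\operatorname{supp}(\beta),t\}\le B.$$

Each incorrect sign after thresholding requires $|v_j|\ge b_0/2$. ∎

*Corollary 3.* By (C2) and a union bound, $|\xi^T\hat X\phi|\le\mu\|\hat X\phi\|$ for all $\phi\in\mathcal D$ with probability at least $1-e^{-z}$. On this event, comparing objective values shows that whenever $b=\sum_\phi\theta_\phi\phi$,

$$\|\hat X\check\beta-m\|^2\le\|\hat Xb-m\|^2+4\mu\sum_\phi|\theta_\phi|\,\|\hat X\phi\|.$$

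Let $A=\sum_\phi\omega_\phi\phi\phi^T$ be the matrix in (5), inverted on $S$, and take $\theta_\phi=\omega_\phi\phi^TA^{-1}b$. Then $\sum_\phi\theta_\phi\phi=b$. The Cauchy–Schwarz inequality and (5) give

$$\Big(\sum_\phi|\theta_\phi|\,\|\hat X\phi\|\Big)^2\le b^TA^{-1}b\cdot\operatorname{tr}(\hat XA\hat X^T)\le3\,b^TLb\cdot\operatorname{tr}(\hat X_SL_{SS}^{-1}\hat X_S^T).$$

Since $4\sqrt3<7$, the bound follows.

Under the diagonal dominance condition, the perturbation and rescaling in Step 1 are unnecessary. Each walk is needed only until it hits vertex $0$, which takes at most $p^a$ jumps in expectation. Step 4 uses polynomially many walks and succeeds with probability at least $1-2^{-p}$. ∎

## REFERENCES

Bellec PC (2018) Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46, 30–59.

Birgé L and Massart P (2001) Gaussian model selection. *Journal of the European Mathematical Society*, 3, 203–268.

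Choromanski K (2023) Taming graph kernels with random features. *Proceedings of the 40th International Conference on Machine Learning*.

Dalalyan AS and Salmon J (2012) Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40, 2327–2355.

Dereziński M, Khanna R and Mahoney MW (2020) Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems*, 33.

Donoho DL and Johnstone IM (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425–455.

Durfee D, Gao Y, Goranci G and Peng R (2019) Fully dynamic spectral vertex sparsifiers and applications. *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Eisenbaum N, Kaspi H, Marcus MB, Rosen J and Shi Z (2000) A Ray–Knight theorem for symmetric Markov processes. *Annals of Probability*, 28, 1781–1796.

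Fitzsimmons PJ and Pitman J (1999) Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79, 117–134.

Foster DP and George EI (1994) The risk inflation criterion for multiple regression. *Annals of Statistics*, 22, 1947–1975.

Gao B, Liu X, Li H and Cui Y (2019) Integrative analysis of genetical genomics data incorporating network structures. *Biometrics*, 75, 1063–1075.

Hebiri M and van de Geer S (2011) The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electronic Journal of Statistics*, 5, 1184–1226.

Huang J, Ma S, Li H and Zhang CH (2011) The sparse Laplacian shrinkage estimator for high-dimensional regression. *Annals of Statistics*, 39, 2021–2046.

Kneip A (1994) Ordered linear smoothers. *Annals of Statistics*, 22, 835–866.

Leamer EE and Chamberlain G (1976) A Bayesian interpretation of pretesting. *Journal of the Royal Statistical Society, Series B*, 38, 85–94.

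Li C and Li H (2008) Network-constrained regularization and variable selection for analysis of genomic data. *Bioinformatics*, 24, 1175–1182.

Li C and Li H (2010) Variable selection and regression analysis for graph-structured covariates with an application to genomics. *Annals of Applied Statistics*, 4, 1498–1516.

Li Y, Mark B, Raskutti G, Willett R, Song H and Neiman D (2018) Graph-based regularization for regression problems with alignment and highly-correlated designs. arXiv:1803.07658.

Lin W, Feng R and Li H (2015) Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association*, 110, 270–288.

Schadt EE, Lamb J, Yang X, et al. (2005) An integrative genomics approach to infer causal associations between gene expression and disease. *Nature Genetics*, 37, 710–717.

Tran H, Wei S and Donnat C (2022) The Generalized Elastic Net for least squares regression with network-aligned signal and correlated design. arXiv:2211.00292.

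Yekhanin S (2012) Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 6, 139–255.

Zhang Y, Wainwright MJ and Jordan MI (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proceedings of the 27th Conference on Learning Theory*.

Zou H and Hastie T (2005) Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 67, 301–320.
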